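\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{MyDef}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{exam}{\sc Example}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{re}{Remark}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Sophisticated Stopping with a Remote Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sophisticated stopping time of Jin and Yang increases with the horizon. We show that it need not converge to the infinite-horizon solution, and we determine exactly how much value can be lost. We work with diffusions, rewards in $(0,1]$, and any $C^2$, log-convex, non-exponential discount function which vanishes at infinity. Under hyperbolic discounting, if the value without a deadline is at least $v\in(0,1/3]$, then the sharp lower bound for the limit of the finite-horizon values is $e^{1-1/v}$. Approximate equilibria do not repair this. If every self tolerates a relative loss $\eps\in(0,1)$, the worst case under hyperbolic discounting has exact order $e^{-\kappa_\eps/v}$ as $v\to0$, where $\kappa_\eps>0$ is given by a Legendre transform.
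\end{abstract}

Mathematics Subject Classification 60G40, 91B06

JEL classification D81, D90, C62

\section{Introduction}

An optimal stopping problem with an infinite horizon is usually a model for one whose deadline is far away. Take a diffusion
\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+\Sigma(t,X_t)dB_t,
\end{equation}
a bounded reward $Y_t=g(X_t)$, and a discount function $D$ which tends to zero. An agent who can commit to a stopping time $\tau$ maximises $\E[D(\tau)Y_\tau]$, and a deadline $T$ costs her $O(D(T))$. So the infinite horizon is a good approximation.

When $D$ is not exponential, the agent at time $t$ maximises $\E[D(\tau-t)Y_\tau|\cF_t]$ and may abandon her earlier plans. A deadline then acts through the decisions of her later selves, as in the following situation.

\begin{exam}
An investor intends to hold an asset until it reaches a target price, and none of her future selves objects. Now suppose that the account must be closed within a hundred years. Shortly before that date she would sell, since too little time is left to make waiting worthwhile. Foreseeing this, she would sell a little earlier, and so on.
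\end{exam}

Consistent planning goes back to Strotz \cite{strotz}. O'Donoghue and Rabin \cite{OR} showed that this kind of unravelling makes a sophisticated agent take a reward too early, and Kleinberg, Oren and Raghavan \cite{KOR} showed that the loss can be exponential in the number of periods. Both compare sophistication with commitment on one finite horizon. For an infinite horizon, Huang and Nguyen-Huu \cite{HN} constructed equilibria by iteration, and Huang and Zhou \cite{HZ19,HZ20} found an optimal one among the many which may exist. For multi-dimensional diffusions with a finite horizon, Wang and Zhou \cite{WZ} recently constructed weak equilibria.

It is well known that an infinite game can have equilibria which are not limits of equilibria of its truncations. The usual remedy, due to Radner \cite{radner} and Fudenberg and Levine \cite{FL}, is to give the players a small tolerance. Bayraktar, Wang and Zhou \cite{BWZ1,BWZ2} used the same remedy for time-inconsistent stopping. They showed that the optimal equilibrium value can be unstable under changes of the reward or the dynamics, and they recovered convergence with $\eps$-equilibria.

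Jin and Yang \cite{JY} defined a unique solution for every horizon $T\le\infty$, called the sophisticated time $\tau_*(T)$. One argument in its favour is forward monotonicity: $\tau_*(T)$ increases with $T$ \cite[Section 5]{JY}. Hence it has a limit as $T\to\infty$, which one would like to be $\tau_*(\infty)$.

In this paper, we show that forward monotonicity cannot be improved to convergence, and we find the sharp statements which hold instead. Rewards take values in $(0,1]$, and $D$ is $C^2$, log-convex, non-exponential and vanishes at infinity. Put $\beta=-D'(0)$. Among problems whose finite-horizon values are all at most $x$, the supremum of the infinite-horizon value is the concave envelope of $x\mapsto D(\beta^{-1}\log(1/x))$. It is approached by one-dimensional problems in which, without a deadline, all selves agree on the optimal plan.

Our main result concerns selves who tolerate a relative loss $\eps$. It holds for $0<\eps<\bar\eps$, where $\bar\eps$ is explicit and equals $1$ for hyperbolic discounting. The answer is governed by the rate
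$$\mu_\eps=\sup_{s>0}\left\{\frac{1-\eps}{\int_0^\infty e^{-st}D(t)dt}-s\right\}.$$
In every problem, such selves can secure a fixed fraction of the value of an exponential discounter with rate $\mu_\eps$. If the expected reward grows at rate at most $\mu_\eps$, then under any finite deadline they can do no better than stopping at once. Yet there are rewards of this kind for which the sophisticated time without a deadline attains the full commitment value. We know of no earlier sharp bound for the effect of a remote deadline, with or without tolerance.

Section \ref{sec2} fixes the setting and defines approachable times with a tolerance.

Section \ref{sec3} introduces $\mu_\eps$ and proves the two bounds for finite horizons.

Section \ref{sec4} gives an explicit Brownian counter example, and then the family of examples needed for sharpness.

Section \ref{sec5} compares finite and infinite horizons. It also gives the sharp asymptotic loss for standard Brownian motion under hyperbolic discounting, and the critical tail of a random deadline. Section \ref{sec6} concludes.

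\section{Problem Formulation and Approachable Times}\label{sec2}

Let $(\cF_t)$ be the augmented filtration of a standard Brownian motion $B$ of any finite dimension, and write $\E_\sigma=\E[\cdot|\cF_\sigma]$. A {\it problem} consists of a strongly Markovian unique strong solution $X$ of (\ref{sde}) with a fixed initial state, and a continuous $g$ such that $Y_t=g(X_t)$ takes values in $(0,1]$. Sections \ref{sec2} and \ref{sec3} only use that $Y$ is continuous and adapted with values in $(0,1]$. The following assumption is always in force.

\begin{assump}\label{ass}
$D:[0,\infty)\to(0,1]$ is $C^2$, log-convex and not exponential, with $D(0)=1$ and $D(\infty)=0$.
\end{assump}

This covers hyperbolic, generalised hyperbolic and pseudo-exponential discounting. The rate $r=-D'/D$ is positive, non-increasing and not constant. With $\beta=r(0)$, we have $D(t)\ge e^{-\beta t}$ and $D(t+u)\ge D(t)D(u)$. The latter is the decreasing impatience assumed in \cite{JY}, and it is strict when $t>0$ and $r(u)<\beta$.

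For stopping times $\sigma\le\tau$, put $J(\tau;\sigma)=\E_\sigma[D(\tau-\sigma)Y_\tau]$. The payoff is zero on $\{\tau=\infty\}$, and conditions at $\sigma$ are imposed only on $\{\sigma<\infty\}$. Decreasing impatience gives
\begin{equation}\label{DI}
J(\tau;\sigma)\ge\E_\sigma[D(\nu-\sigma)J(\tau;\nu)],\qquad \sigma\le\nu\le\tau.
\end{equation}

We recall the definitions of \cite{JY}. As in the proofs of \cite[Section 4.2]{JY}, the current time ranges over stopping times, so no choice of versions is involved.

\begin{MyDef}[Sophisticated Time]
A stopping time $\tau$ is approachable if for every stopping time $\sigma\le\tau$ there is a stopping time $\sigma'\in[\sigma,\tau]$, with $\sigma'>\sigma$ on $\{\sigma<\tau\}$, such that $J(\sigma';\sigma)\ge Y_\sigma$. For a stopping time $\rho\le\infty$, the sophisticated time $\tau_*(\rho)$ is the largest approachable time not exceeding $\rho$. Its value is $V(\rho)=J(\tau_*(\rho);0)$.
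\end{MyDef}

The largest such time exists because approachability is preserved by maxima and increasing limits \cite[Section 3.1]{JY}.

\begin{MyDef}[Tolerance]
Let $0\le\eps<1$. A stopping time $\tau$ is $\eps$-approachable if $J(\tau;\sigma)\ge(1-\eps)Y_\sigma$ for all stopping times $\sigma\le\tau$. We write
$$V_\eps(\rho)=\sup\{J(\tau;0):\tau\le\rho\mbox{ is $\eps$-approachable}\},\qquad V_\eps(\infty-)=\sup_{T<\infty}V_\eps(T).$$
\end{MyDef}

The next lemma, essentially contained in \cite[Section 4.2]{JY}, shows that the two definitions agree when $\eps=0$.

\begin{lemma}\label{equiv}
A stopping time is approachable if and only if it is $0$-approachable. An approachable time $\tau$ maximises $J(\cdot;\sigma)$ over $[\sigma,\tau]$ for every $\sigma\le\tau$. In particular, $V_0=V$.
\end{lemma}
\begin{proof}
If $\tau$ is $0$-approachable, take $\sigma'=\tau$. Conversely, let $\tau$ be approachable and $\sigma\le\tau$. The family of stopping times $\nu\in[\sigma,\tau]$ with $J(\nu;\sigma)\ge Y_\sigma$ contains $\sigma$, and is closed under increasing limits by bounded convergence. So it has a maximal element $\nu$, up to null sets. By (\ref{DI}), the time $\nu'$ supplied by approachability also belongs to the family. Hence $\nu=\tau$. Finally, (\ref{DI}) and $J(\tau;\nu)\ge Y_\nu$ give $J(\tau;\sigma)\ge J(\nu;\sigma)$ for all $\nu\in[\sigma,\tau]$.
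\end{proof}

\section{Sophisticated Stopping with a Deadline}\label{sec3}

\subsection{Critical Rate}

For $s>0$, define
$$\hat D(s)=\int_0^\infty e^{-st}D(t)dt,\qquad \psi(s)=\frac1{\hat D(s)},\qquad \underline\mu=\psi(0+)=\frac{1}{\int_0^\infty D(t)dt}.$$
We need the continuous form of a theorem of Kaluza \cite{kaluza}, which is classical in the theory of regenerative phenomena \cite{kingman}. We include its short proof. The symbol $*$ denotes convolution on $[0,t]$.

\begin{lemma}\label{kal}
There is a continuous $n\ge0$, not identically zero, such that
\begin{equation}\label{ren}
D'=-\beta D+D*n,\qquad \psi(s)=s+\beta-\int_0^\infty e^{-su}n(u)du.
\end{equation}
\end{lemma}
\begin{proof}
Let $n$ be the continuous solution of the Volterra equation $n+D'*n=D''+\beta D'$. Integration gives $D*n=D'+\beta D$. Adding $r(t)$ times the second equation to the first, we get
$$n(t)=-r'(t)D(t)+\int_0^t\big(r(t-u)-r(t)\big)D(t-u)n(u)du.$$
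The forcing term and the kernel are nonnegative, so $n\ge0$. If $n\equiv0$, then $D$ is exponential. The formula for $\psi$ follows by taking Laplace transforms.
\end{proof}

Thus $\psi$ is strictly concave, and $\psi(s)-s$ increases strictly from $\underline\mu$ to $\beta$.

\begin{MyDef}[Critical Rate]
Put
$$\mu_\eps=\sup_{s>0}\{(1-\eps)\psi(s)-s\},\qquad \bar\eps=1-\inf_{s>0}(s+\underline\mu)\hat D(s).$$
\end{MyDef}

We have $\mu_0=\beta$ and $\bar\eps>0$, and $\mu_\eps>\underline\mu$ exactly when $\eps<\bar\eps$. If $\int_0^\infty D=\infty$, as for hyperbolic discounting, then $\bar\eps=1$, because $s\hat D(s)\to D(\infty)=0$ as $s\downarrow0$.

For $0<\eps<\bar\eps$, the supremum is attained at a unique $s_\eps\in(0,\infty)$, which solves $(1-\eps)\psi'(s_\eps)=1$. Define
$$c_\eps=\exp\big(-\eps+(1-\eps)(s_\eps+\beta)\psi''(s_\eps)\big),\qquad c_0=1.$$
The numbers $s_\eps$, $\mu_\eps$ and $c_\eps$ are continuous in $\eps\in(0,\bar\eps)$.

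\subsection{Unravelling}

We say that a problem has {\it growth at most} $\mu$ if $e^{-\mu t}Y_t$ is a supermartingale. For such a problem we add up the constraints of all selves, with exponentially larger weights on the later ones.

\begin{theorem}\label{trap}
Let $\mu,s>0$ and $0\le\eps<1$ satisfy $(s+\mu)\hat D(s)=1-\eps$, and let the problem have growth at most $\mu$. If $\tau$ is $\eps$-approachable and $\E e^{s\tau}<\infty$, then either $\tau=0$ or $J(\tau;0)<Y_0$.
\end{theorem}
\begin{proof}
Put $k(u)=D(u)-(1-\eps)e^{-\mu u}$, so that $\int_0^\infty e^{-su}k(u)du=0$. On $\{\tau>t\}$,
$$J(\tau;t)\ge(1-\eps)Y_t\ge(1-\eps)\E_t[e^{-\mu(\tau-t)}Y_\tau].$$
Hence $\E[k(\tau-t)Y_\tau\id_{\tau>t}]\ge0$ for every $t$. Multiply by $e^{st}$ and integrate over $t$. Fubini's theorem applies because $\E e^{s\tau}<\infty$. Since
$$\int_0^\tau e^{st}k(\tau-t)dt=-\int_0^\infty e^{-su}k(\tau+u)du=\hat D(s)e^{-\mu\tau}-\int_0^\infty e^{-su}D(\tau+u)du,$$
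we obtain
$$\E\Big[Y_\tau\int_0^\infty e^{-su}D(\tau+u)du\Big]\le\hat D(s)\E[e^{-\mu\tau}Y_\tau]\le\hat D(s)Y_0.$$
The inner integral is at least $\hat D(s)D(\tau)$, and strictly larger on $\{\tau>0\}$. As $Y>0$, the claim follows.
\end{proof}

\begin{coro}\label{trapcor}
\begin{itemize}
\item[(i)] If the growth is at most $\mu$ for some $\mu<\beta$, then $\tau_*(T)=0$ for all finite $T$.
\item[(ii)] If $0<\eps<\bar\eps$ and the growth is at most $\mu_\eps$, then $V_\eps(\infty-)=Y_0$.
\end{itemize}
\end{coro}
\begin{proof}
In (i) we may increase $\mu$ so that $\underline\mu<\mu<\beta$. Take $s$ with $\psi(s)=s+\mu$, and note that an approachable time has $J(\tau;0)\ge Y_0$. In (ii) take $s=s_\eps$.
\end{proof}

\subsection{Guaranteed Value}

We now prove a converse for all problems. If $D(t)\ge(1-\eps)e^{-\mu t}$ for all $t$, then the optimal time of an exponential discounter with rate $\mu$ is $\eps$-approachable. For $\eps>0$ this does not reach $\mu_\eps$, because the function $k$ above changes sign. Instead, we let each self stop with the least probability which satisfies her, and then replace the probabilities by events.

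The key is the following deterministic inequality, which holds however the stopping probabilities are spread over time. Taking logarithms and averaging in time is an idea from the comparison of periodic and averaged principal eigenvalues in Hutson, Shen and Vickers \cite{HSV}.

\begin{lemma}\label{key}
Let $0<\eps<\bar\eps$, $0\le t_1\le\cdots\le t_N$ and $\gamma_1,\dots,\gamma_N\in[0,1)$. Define $Z_1,\dots,Z_N$ by
\begin{equation}\label{Z}
Z_k=D(t_k)+\sum_{j=1}^kD(t_k-t_j)\gamma_jZ_j.
\end{equation}
Then
$$Z_N\prod_{k=1}^N\big(1-(1-\eps)\gamma_k\big)\ge c_\eps e^{-\mu_\eps t_N}.$$
\end{lemma}
\begin{proof}
By continuity we may assume $0<t_1<\cdots<t_N$. Let
$$Z(t)=D(t)+\sum_{j:\,t_j\le t}D(t-t_j)\gamma_jZ_j.$$
Then $Z(t_k)=Z_k=Z(t_k-)/(1-\gamma_k)$, and (\ref{ren}) gives $Z'=-\beta Z+Z*n$ away from the points $t_k$. So $m(t)=\log Z(t)+\beta t$ is non-decreasing, with $m(0)=0$. Writing $M=m(t_N)$ and $A=-\sum_k\log(1-\gamma_k)$, we have
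$$M=A+\int_0^{t_N}n(u)\int_u^{t_N}e^{\beta u-m(t)+m(t-u)}dt\,du.$$
Put $s=s_\eps$. We use the tangent bound $e^x\ge e^{-su}(1+su+x)$, together with
$$\int_u^{t_N}\big(m(t)-m(t-u)\big)dt=\int_{t_N-u}^{t_N}m(t)dt-\int_0^um(t)dt\le uM.$$
They show that the inner integral is at least
$$e^{-su}\big[(t_N-u)(1+(s+\beta)u)-uM\big].$$
This expression is negative for $u>t_N$, so we still have a lower bound after integrating it against $n$ over $(0,\infty)$. By (\ref{ren}), the integrals of $1$, $u$ and $u^2$ against $e^{-su}n(u)du$ are $s+\beta-\psi$, $\psi'-1$ and $-\psi''$, all evaluated at $s$. Therefore
$$\psi'M\ge A+t_N\big((s+\beta)\psi'-\psi\big)-(\psi'-1)+(s+\beta)\psi''.$$
Multiplying by $1-\eps=1/\psi'$ gives
$$\log Z_N=M-\beta t_N\ge(1-\eps)A-\mu_\eps t_N+\log c_\eps.$$
Finally, $1-(1-\eps)\gamma_k\ge(1-\gamma_k)^{1-\eps}$, so the product in the statement is at least $e^{-(1-\eps)A}$.
\end{proof}

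To remove the randomisation, we use the conditional Lyapunov theorem of Dynkin and Evstigneev \cite{DE}. For $\sigma$-fields $\mathcal G\subset\mathcal H$, a $\mathcal G$-atom is an event in $\mathcal H$ of positive probability on which $\mathcal G$ and $\mathcal H$ have the same trace, up to null sets.

\begin{theorem}[\cite{DE}]\label{lyap}
Suppose that $\mathcal H$ has no $\mathcal G$-atom. For any bounded $\mathcal H$-measurable random vector $\xi$ and any $\mathcal H$-measurable $p\in[0,1]$, there is $A\in\mathcal H$ with $\E[\id_A\xi|\mathcal G]=\E[p\xi|\mathcal G]$.
\end{theorem}

For bounded stopping times $\sigma\le\nu$, this applies to $\cF_\sigma\subset\cF_\nu$ on the event $\{\sigma<\nu\}$. Indeed, an atom would meet $\{\sigma+h\le\nu\}$ with positive probability for some $h>0$. On the intersection, $B_{\sigma+h}$ would equal an $\cF_\sigma$-measurable variable, which is impossible.

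\begin{theorem}\label{guar}
For $0\le\eps<\bar\eps$, every problem and every finite $T$,
$$V_\eps(T)\ge c_\eps\sup_{\theta\le T}\E[e^{-\mu_\eps\theta}Y_\theta],$$
where the supremum is over stopping times.
\end{theorem}
\begin{proof}
Let $\eps=0$. The bounded continuous process $e^{-\beta t}Y_t$ has an optimal stopping time $\theta\le T$ \cite{PS}. Optimality gives $\E_\sigma[e^{-\beta(\theta-\sigma)}Y_\theta]\ge Y_\sigma$ for $\sigma\le\theta$. As $D(t)\ge e^{-\beta t}$, the time $\theta$ is approachable and has at least the required value.

Now let $\eps>0$ and fix a stopping time $\theta\le T$. Take $\eps'\in(0,\eps)$ and put $\alpha=1-\eps'$. Choose $\eta>0$ so small that $q=e^{-(\beta+2)\eta}$ satisfies $\alpha q^2\ge1-\eps$. Define $t_0=0$ and
$$t_{k+1}=\inf\{t\ge t_k:|\log(Y_t/Y_{t_k})|\ge\eta\}\wedge(t_k+\eta)\wedge\theta,\qquad y_k=Y_{t_k}.$$
Since $Y$ is positive and continuous, $t_{k+1}>t_k$ on $\{t_k<\theta\}$, and almost surely $t_k=\theta$ for large $k$. Also,
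\begin{equation}\label{grid}
D(t_k-t)y_k\ge qY_t\qquad\mbox{for }t_{k-1}\le t\le t_k.
\end{equation}
Fix $N\ge2$.

{\it Step 1: the probabilities.} Set $p_N=1$ and $W_N=y_N$. For $k=N-1,\dots,0$, define
$$C_k=\E_{t_k}\Big[\sum_{i=k+1}^ND(t_i-t_k)y_ip_i\prod_{k<l<i}(1-p_l)\Big].$$
If $k\ge1$, let $p_k$ be the least number in $[0,1]$ for which
$$W_k:=p_ky_k+(1-p_k)C_k\ge\alpha y_k.$$
Equality holds whenever $p_k>0$. By decreasing impatience and (\ref{grid}),
\begin{equation}\label{Ck}
C_k\ge\E_{t_k}[D(t_{k+1}-t_k)W_{k+1}]\ge\alpha qy_k.
\end{equation}
Consequently $p_k/\alpha\le(1-q)/(1-\alpha q)<1$ for $1\le k<N$.

{\it Step 2: the value.} Let $S_k=\prod_{1\le l<k}(1-p_l)$. Define $Z_k$ by (\ref{Z}), with $\gamma_k=p_k/\alpha$ for $k<N$ and $\gamma_N=0$. Each $Z_k$ is bounded and $\cF_{t_k}$-measurable. We have
$$C_0=\E\sum_{i=1}^ND(t_i)S_ip_iy_i,\qquad S_kW_k=\E_{t_k}\sum_{i=k}^ND(t_i-t_k)S_ip_iy_i.$$
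Multiply the second identity by $\gamma_kZ_k$, take expectations, sum over $k$, and add the first identity. By (\ref{Z}),
$$C_0+\E\sum_{k=1}^{N-1}\gamma_kZ_kS_kW_k=\E\sum_{i=1}^NZ_iS_ip_iy_i.$$
For $k<N$ we have $\gamma_kW_k=p_ky_k$, so these terms cancel. Lemma \ref{key}, applied path by path with $\eps'$, gives
\begin{equation}\label{value}
C_0=\E[Z_NS_Ny_N]\ge c_{\eps'}\E[e^{-\mu_{\eps'}t_N}Y_{t_N}].
\end{equation}

{\it Step 3: a stopping time.} Put $\tau_N=t_N$. For $k=N-1,\dots,1$, we choose $A_k\in\cF_{t_k}$, and put $\tau_k=t_k$ on $A_k$ and $\tau_k=\tau_{k+1}$ elsewhere. To choose $A_k$, consider the vector $\xi$ with components
$$\xi_j=D(t_k-t_j)y_k-\E_{t_k}[D(\tau_{k+1}-t_j)Y_{\tau_{k+1}}],\qquad 0\le j<k.$$
It vanishes on $\{t_{k-1}=\theta\}$, and Theorem \ref{lyap} applies on the complement. So we can take $A_k$ with $\E_{t_{k-1}}[\id_{A_k}\xi]=\E_{t_{k-1}}[p_k\xi]$. Backward induction on $k$ then gives, for all $j<k$,
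$$\E_{t_{k-1}}[D(\tau_k-t_j)Y_{\tau_k}]=\E_{t_{k-1}}\Big[\sum_{i=k}^ND(t_i-t_j)y_ip_i\prod_{k\le l<i}(1-p_l)\Big].$$
In particular $J(\tau_k;t_{k-1})=C_{k-1}$, and $\tau:=\tau_1\le T$ has value $C_0$.

The variable $J(\tau_k;t_k)$ equals $y_k$ or $C_k$, so it is at least $\alpha qy_k$ by (\ref{Ck}). Let $\sigma\le\tau$. On the $\cF_\sigma$-measurable event $\{t_{k-1}\le\sigma<t_k,\ \sigma<\tau\}$ we have $\tau=\tau_k$. There, (\ref{DI}) and (\ref{grid}) give
$$J(\tau;\sigma)\ge\alpha q\,\E_\sigma[D(t_k-\sigma)y_k]\ge\alpha q^2Y_\sigma\ge(1-\eps)Y_\sigma.$$
Thus $\tau$ is $\eps$-approachable and $V_\eps(T)\ge C_0$. In (\ref{value}), let $N\to\infty$ and then $\eps'\uparrow\eps$.
\end{proof}

\section{Examples for the Infinite Horizon}\label{sec4}

We now construct problems to which Corollary \ref{trapcor} applies, but in which the agent waits when there is no deadline. In each of them she waits until
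$$H=\inf\{t\ge0:Y_t=1\}.$$
We write $\E^x$ and $\PP^x$ when the initial state is $x$.

\begin{lemma}\label{cap}
If $H$ is approachable, then $\tau_*(\infty)=H$. Moreover, for every $\sigma\le H$, the time $H$ maximises $J(\cdot;\sigma)$ over all stopping times $\tau\ge\sigma$.
\end{lemma}
\begin{proof}
On $\{\tau>H\}$ we have $J(\tau;H)<1=Y_H$, so no approachable time exceeds $H$. Also $J(\tau;\sigma)\le J(\tau\wedge H;\sigma)\le J(H;\sigma)$, by $Y\le1$ and Lemma \ref{equiv}.
\end{proof}

So in our examples the selves do not disagree until a deadline is imposed.

\subsection{A Counter Example}

\begin{exam}\label{gbm}
Let $D(t)=1/(1+\beta t)$. Let $X$ be a standard Brownian motion on the line with $X_0=x<0$, and let
$$g(y)=\min\{e^{\kappa y},1\},\qquad \sqrt{\pi\beta/2}\le\kappa<\sqrt{2\beta}.$$
Then $\tau_*(T)=0$ for every finite $T$, while $\tau_*(\infty)$ is the hitting time of zero.
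\end{exam}

The growth is at most $\kappa^2/2<\beta$, so the first claim is Corollary \ref{trapcor}(i). For the second, we use $D(t)=\int_0^\infty e^{-z}e^{-\beta zt}dz$, as in the treatment of threshold policies in \cite{HN,HZ20}. For $y\le0$, Jensen's inequality gives
$$\E^yD(H)=\int_0^\infty e^{-z}e^{y\sqrt{2\beta z}}dz\ge e^{y\sqrt{\pi\beta/2}}\ge g(y).$$
By the strong Markov property, $H$ is approachable. As $x\to-\infty$, we have $V(\infty)\sim1/(\beta x^2)$, whereas $V(T)=e^{\kappa x}$ for every finite $T$.

\subsection{Slowly Growing Rewards}\label{slow}

To deal with a tolerance we need examples with slower growth. Fix $\mu>\underline\mu$ and any $\lambda>0$ with
\begin{equation}\label{lam}
(\lambda+\mu)\hat D(\lambda)>1.
\end{equation}
This holds for all small $\lambda$. Put $a=\lambda/(\lambda+\mu)$, so that $\mu a=\lambda(1-a)$. For a large constant $L$, consider
\begin{equation}\label{ex}
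dX_t=\mu X_tdt+L(X_t-a)^+dB_t,\qquad g(x)=x^+\wedge1,\qquad X_0\in(0,1].
\end{equation}
The growth is at most $\mu$, since $e^{-\mu t}Y_t$ is the minimum of the martingale $e^{-\mu t}X_t$ and $e^{-\mu t}$. Below $a$ the state grows deterministically, and after reaching $a$ it never falls below $a$. Write $w(x)=\E^xD(H)$, and define
$$\varphi_\mu(x)=D\big(\mu^{-1}\log(1/x)\big)\quad(0<x\le1),\qquad \varphi_\mu(0)=0.$$

\begin{prop}\label{exprop}
For large $L$ there is $\zeta>0$ such that the following hold.
\begin{itemize}
\item[(i)] $w(x)\ge x$ on $(0,1]$, and $w(x)\ge(1+\zeta)x$ on $(0,a]$. In particular, $H$ is approachable.
\item[(ii)] $w(ay)\ge\varphi_\mu(e^{-\mu/\lambda}y)$ for $0<y\le1$.
\item[(iii)] $\E^xe^{sH}<\infty$ for $s<\lambda$ and $0<x\le1$.
\end{itemize}
\end{prop}
\begin{proof}
Let $a\le x\le1$. It\^o's formula for $X$ and for $(X-a)^2$, up to time $H$, gives
\begin{equation}\label{mom}
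\E^xH\le\frac{1-a}{\mu a}=\frac1\lambda,\qquad \E^x\int_0^H(X_t-a)^2dt\le\frac1{L^2}.
\end{equation}
By the Markov property, the first bound implies $\E^xH^k\le k!\lambda^{-k}$. From $ay$, the state reaches $a$ at the deterministic time $\mu^{-1}\log(1/y)$. This proves (iii), and (ii) follows from Jensen's inequality because $D$ is convex and decreasing.

We prove (i) on three intervals. Put $a'=a+L^{-1/2}$.

{\it The interval $[a,a']$.} For $s>0$, It\^o's formula for $e^{-st}(X_t-a)$ gives
$$(1-a)\E^xe^{-sH}-(x-a)=\mu a\,\frac{1-\E^xe^{-sH}}{s}+(\mu-s)\E^x\int_0^He^{-st}(X_t-a)dt.$$
The last term is $O(1/L)$ by (\ref{mom}) and the Cauchy--Schwarz inequality. So $\E^xe^{-sH}\to\lambda/(\lambda+s)$ as $L\to\infty$, along any choice of starting points $x\in[a,a']$. Thus $H$ converges in law to an exponential variable with rate $\lambda$. Uniformly on $[a,a']$, we obtain
\begin{equation}\label{mid}
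w(x)-x\to\lambda\hat D(\lambda)-a>0,
\end{equation}
where the last inequality is (\ref{lam}).

{\it The interval $(0,a]$.} For $x=ae^{-\mu t}$ we have $w(x)/x=f(t)$, where
$$f(t)=a^{-1}e^{\mu t}\E^aD(t+H).$$
The function $f$ is convex, because $D$ is log-convex. Since $D$ and $D'$ are bounded and continuous, as $L\to\infty$,
$$f(0)\to(\lambda+\mu)\hat D(\lambda)>1,\qquad f'(0)\to(\lambda+\mu)\big((\lambda+\mu)\hat D(\lambda)-1\big)>0.$$
So for large $L$ we have $f(t)\ge f(0)>1$ for all $t\ge0$.

{\it The interval $(a',1]$.} Let $S$ be the exit time from $(a',1)$, and let $P=\PP^x(X_S=a')$. Before $S$, the drift of $(1-X)^2$ is at least $L-\mu$. Hence $(L-\mu)\E^xS\le P$. The function $h(t)=D(t)-e^{-\mu t}$ vanishes at zero and has Lipschitz constant at most $\beta+\mu$. Optional stopping gives $\E^xe^{-\mu H}=x$. By the strong Markov property at $S$,
$$w(x)-x=\E^xh(H)\ge\E^xh(H-S)-(\beta+\mu)\E^xS\ge P\Big(w(a')-a'-\frac{\beta+\mu}{L-\mu}\Big).$$
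By (\ref{mid}), this is nonnegative for large $L$.
\end{proof}

An initial lottery improves (ii) to a concave envelope.

\begin{prop}\label{lottery}
Let $\tilde\Phi$ be the least concave majorant of $y\mapsto\varphi_\mu(e^{-\mu/\lambda}y)$ on $[0,1]$, and let $0<x\le1$. For every $v<\tilde\Phi(x)$, there is a one-dimensional problem with growth at most $\mu$ in which $Y_0\le x$, $H$ is approachable, and $V(\infty)>v$.
\end{prop}
\begin{proof}
Choose a random variable $\xi$ with mean $x$ and values in $\{x_1,x_2\}$, where $0<x_1\le x_2\le1$, such that $\E\varphi_\mu(e^{-\mu/\lambda}\xi)>v$. Start from $X_0=ax$. On $[0,\delta)$ let
$$dX_t=L'(X_t-ax_1)^+(ax_2-X_t)^+dB_t,$$
and afterwards use (\ref{ex}). On $[0,\delta]$ the state is a martingale in $(0,a]$, so the growth is still at most $\mu$. On $\{\sigma<\delta\}$, (\ref{DI}) and Proposition \ref{exprop}(i) give
$$J(H;\sigma)\ge D(\delta)\E_\sigma w(X_\delta)\ge D(\delta)(1+\zeta)Y_\sigma.$$
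So $H$ is approachable for small $\delta$, whatever $L'$ is, and $V(\infty)\ge D(\delta)\E w(X_\delta)$.

Increasing $L'$ only speeds up the first diffusion, which is a bounded martingale converging to an endpoint of $[ax_1,ax_2]$. Hence $X_\delta\to a\xi$ in law as $L'\to\infty$. By Proposition \ref{exprop}(ii), $V(\infty)>v$ if we first take $\delta$ small and then $L'$ large.
\end{proof}

\section{Comparison between Finite and Infinite Horizons}\label{sec5}

Forward monotonicity says that $V(\infty-)\le V(\infty)$. We measure the possible gap by
$$\Gamma_\eps(x)=\sup\{V(\infty):V_\eps(\infty-)\le x\},\qquad 0<x\le1,$$
where the supremum is over all problems with the given discount function. Let $\Phi_\mu$ be the least concave majorant of $\varphi_\mu$ on $[0,1]$, extended by $1$ on $[1,\infty)$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, the following hold.
\begin{itemize}
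\item[(i)] $\Gamma_0(x)=\Phi_\beta(x)$ for $0<x\le1$.
\item[(ii)] For $0<\eps<\bar\eps$, there is a constant $K$, depending only on $D$ and $\eps$, such that
$$\Phi_{\mu_\eps}(x/K)\le\Gamma_\eps(x)\le\Phi_{\mu_\eps}(x/c_\eps),\qquad 0<x\le1.$$
\end{itemize}
The upper bounds hold even with the commitment value in place of $V(\infty)$. The lower bounds use only one-dimensional problems in which these two values are equal.
\end{theorem}
\begin{proof}
{\it Upper bounds.} Let $\mu=\mu_\eps$ and $V_\eps(\infty-)\le x$. For any stopping time $\tau$, apply Theorem \ref{guar} to $\tau\wedge T$ and let $T\to\infty$. This gives $\E[e^{-\mu\tau}Y_\tau]\le x/c_\eps$. The function $\Phi_\mu$ is concave and non-decreasing with $\Phi_\mu(0)=0$, and $Y\le1$. Hence
$$J(\tau;0)=\E[\varphi_\mu(e^{-\mu\tau})Y_\tau]\le\E\,\Phi_\mu(e^{-\mu\tau}Y_\tau)\le\Phi_\mu(x/c_\eps).$$

{\it Lower bound in (i).} Fix any $\lambda>0$. Since $\psi(\lambda)<\lambda+\beta$, condition (\ref{lam}) holds for all $\mu<\beta$ close to $\beta$. Proposition \ref{lottery} and Corollary \ref{trapcor}(i) give $\Gamma_0(x)\ge\E\varphi_\mu(e^{-\mu/\lambda}\xi)$ for every random variable $\xi\in[0,1]$ with mean $x$. Let $\mu\uparrow\beta$, then $\lambda\to\infty$, and take the supremum over $\xi$.

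{\it Lower bound in (ii).} Take $\mu=\mu_\eps>\underline\mu$ and fix $\lambda$ satisfying (\ref{lam}). Proposition \ref{lottery} and Corollary \ref{trapcor}(ii) give $\Gamma_\eps\ge\tilde\Phi$. It remains to compare $\tilde\Phi$ with $\Phi_\mu$.

Put $\vartheta=e^{-\mu/\lambda}$ and $K_0=2/(\vartheta\varphi_\mu(\vartheta))$. Choose $x_0\in(0,1)$ with $\tilde\Phi(x_0)\le\varphi_\mu(\vartheta)/2$. For $0<x\le x_0$, let $\ell$ be a supporting line of $\tilde\Phi$ at $x$. We have $\ell(0)\ge0$, and the slope of $\ell$ is at least $\varphi_\mu(\vartheta)/2$ because $\ell(1)\ge\varphi_\mu(\vartheta)$. Hence $\ell(K_0y)\ge\ell(y/\vartheta)\ge\varphi_\mu(y)$ for $y\le\vartheta$, and $\ell(K_0y)\ge1$ for $y\ge\vartheta$. It follows that $\Phi_\mu(x/K_0)\le\ell(x)=\tilde\Phi(x)$. Since $\tilde\Phi$ is non-decreasing, $K=K_0/x_0$ works for all $x\le1$.
\end{proof}

\begin{coro}\label{hyp}
Let $D(t)=1/(1+\beta t)$, and let $m_\eps(v)$ be the infimum of $V_\eps(\infty-)$ over all problems with $V(\infty)\ge v$. Then
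$$m_0(v)=e^{1-1/v},\qquad 0<v\le1/3.$$
For each $\eps\in(0,1)$, the product $m_\eps(v)e^{\kappa_\eps/v}$ stays between two positive constants as $v\to0$, where
$$\kappa_\eps=\frac{\mu_\eps}{\beta}=\sup_{s>0}\left\{(1-\eps)\Big(\int_0^\infty\frac{e^{-st}}{1+t}dt\Big)^{-1}-s\right\}>0.$$
\end{coro}
\begin{proof}
Put $h=\beta/\mu_\eps\ge1$, $z=\log(1/x)$ and $\varphi=\varphi_{\mu_\eps}=1/(1+hz)$. Then $\varphi'=h\varphi^2/x$ and $\varphi''=h\varphi^2(2h\varphi-1)/x^2$. So $\varphi$ is concave where $\varphi\le1/(2h)$ and convex afterwards. Its tangent at a point $x$ of the concave part lies above the whole graph provided its value at $1$ is at least $1$. This condition reads $e^z\ge1+z+hz^2$. Thus $\Phi_{\mu_\eps}=\varphi$ near zero, and on $(0,e^{-2}]$ when $\eps=0$. Now invert Theorem \ref{main}, using that $\varphi(x)=v$ exactly when $x=e^{(1-1/v)/h}$.
\end{proof}

\begin{re}
A small additive tolerance, of the kind used in \cite{BWZ1,BWZ2}, does not restore convergence either. In (\ref{ex}) with $\mu=\mu_\eps$, $0<\eps<\bar\eps$ and $X_0\le a$, we have $Y_t\ge Y_0$ for all $t$. A bounded time $\tau$ with $J(\tau;\sigma)\ge Y_\sigma-\eps Y_0$ for all $\sigma\le\tau$ is therefore $\eps$-approachable. Its value is at most $Y_0<V(\infty)$.
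\end{re}

The diffusions in Section \ref{slow} are degenerate. For standard Brownian motion, which is the state process in \cite[Section 4.3]{JY}, the worst case is milder and can also be identified. Let $\mathsf G=\frac12\int_0^\infty z/\cosh z\,dz$ be Catalan's constant.

\begin{theorem}
Let $D(t)=1/(1+\beta t)$. Define $\Gamma^B(x)$ in the same way as $\Gamma_0(x)$, but only over problems in which $X$ is a standard Brownian motion on the line. Then $\Gamma^B(x)\sim4\mathsf G/\log^2x$ as $x\to0$.
\end{theorem}
\begin{proof}
We may take $X_0=0$. Put $\omega=\sqrt{2\beta}$, and let $H_l$ be the exit time from $(-l,l)$. For $|y|\le l$,
$$w_l(y):=\E^yD(H_l)=\int_0^\infty e^{-z}\frac{\cosh(\omega y\sqrt z)}{\cosh(\omega l\sqrt z)}dz,$$
and $w_l(0)\sim4\mathsf G/(\omega l)^2$ as $l\to\infty$.

Suppose $V(\infty-)\le x$. Theorem \ref{guar}, applied to the truncated hitting time of $y$, gives $g(y)\le xe^{\omega|y|}$. For $\delta\in(0,1)$, choose $l$ with $\omega l=(1-\delta)\log(1/x)$. Then $g\le x^\delta$ on $[-l,l]$, so $V(\infty)\le x^\delta+w_l(0)$. Letting $x\to0$ and then $\delta\to0$ proves the upper bound.

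For the lower bound, choose $l$ with $\cosh(\omega l)=2/x$, and put
$$g_\kappa(y)=\min\{\cosh(\kappa y)/\cosh(\kappa l),1\}.$$
Since $D(t)>e^{-\beta t}$ for $t>0$, we have $w_l>g_\omega$ on $(-l,l)$. The function
$$\sqrt z\tanh\sqrt z=\sum_{k\ge0}\frac{2z}{z+(k+\frac12)^2\pi^2}$$
is strictly concave, so Jensen's inequality gives $w_l'(l-)<g_\omega'(l-)$. The functions $w_l$ and $g_\kappa$ are even and $C^1$ on $[-l,l]$, and $g_\kappa\to g_\omega$ in $C^1[-l,l]$ as $\kappa\to\omega$. Hence for some $\kappa<\omega$ we have $w_l\ge g_\kappa$ on $[-l,l]$ and $g_\kappa(0)\le x$. This problem has growth at most $\kappa^2/2<\beta$, so $V(\infty-)\le x$. By Lemma \ref{cap}, $V(\infty)=w_l(0)$.
\end{proof}

Finally, a deadline need not be bounded in order to cause unravelling.

\begin{theorem}
Let $\underline\mu<\mu<\beta$, and let $s_*>0$ be the unique solution of $(s_*+\mu)\hat D(s_*)=1$.
\begin{itemize}
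\item[(i)] In every problem with growth at most $\mu$, we have $\tau_*(\rho)=0$ for every stopping time $\rho$ with $\E e^{s_*\rho}<\infty$.
\item[(ii)] For every $s\in(0,s_*)$, there is a problem with growth at most $\mu$, and there are stopping times $\rho_k\ge k$ with $\E e^{s\rho_k}<\infty$, such that $\tau_*(\rho_k)=\tau_*(\infty)>0$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{trap} with $\eps=0$. For (ii), take $\lambda\in(s,s_*)$, which satisfies (\ref{lam}). Use problem (\ref{ex}) with $X_0=a$ and $\rho_k=H+k$, and apply Proposition \ref{exprop} and Lemma \ref{cap}.
\end{proof}

\section{Concluding Remark}\label{sec6}

For every discount function satisfying Assumption \ref{ass}, the sophisticated time can jump at the infinite horizon from immediate stopping to the commitment optimum. Theorem \ref{main} gives the exact size of the worst jump in value. With a tolerance $\eps<\bar\eps$, the same formula holds up to a constant factor in its argument, with the rate $\beta$ replaced by $\mu_\eps$. So a sophisticated time computed without a deadline describes a long finite problem only if convergence has been checked for that problem.

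We have not determined the best constants in Theorem \ref{main}(ii). For integrable $D$, we have also left open the range $\eps\ge\bar\eps$.

\end{document}
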